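# Implicit quadratic regularization of the block-coordinate Frank-Wolfe algorithm for semi-relaxed optimal transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-relaxed optimal transport (OT) replaces one marginal constraint by a quadratic penalty of weight $1/(2\lambda)$. Fukunaga and Kasai solved it with the block-coordinate Frank-Wolfe (BCFW) algorithm. They observed that, for small $\lambda$, the iterates pass through the product coupling and give the best color transfer long before convergence. We show that early-stopped BCFW approximately solves *quadratically regularized* OT, although neither the objective nor the algorithm contains such a regularizer. For $m$ sources with generic, comparable masses and an arbitrary bounded cost matrix, the iterate at time $2\tau/(\lambda m)$ satisfies the inequality of a Euclidean gradient flow at time $\tau$, up to a factor of two. This holds as $\lambda\to0$, with an error of order $\log^2m/m$. Consequently, the iterate has the least norm, within a factor $1+\sqrt2$, among all couplings that are at least as cheap. For Lipschitz costs in dimension $d$, accuracy $\epsilon$ takes $\mathcal O(1/(\lambda m\epsilon^{d+1}))$ iterations, and this order is attained. At fixed accuracy, it is smaller than the sharpest curvature-based bound by a factor of order $m$.

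## 1 Introduction

The optimal transport (OT) problem asks for the cheapest coupling of two histograms. Its exact solution is concentrated on few entries, and applications often prefer a more spread-out plan. Such plans are usually obtained by adding the negative entropy [1] or the squared Euclidean norm [2] to the objective. A different modification keeps the linear cost and turns a marginal constraint into a penalty. This gives the *semi-relaxed* problem [2].

Fukunaga and Kasai [3] applied the block-coordinate Frank-Wolfe (BCFW) algorithm [4] to the semi-relaxed problem. For $n$ targets and relaxation parameter $\lambda$, they proved an iteration bound $\mathcal O(n/(\lambda\epsilon))$. Their color transfer experiments with very small $\lambda$ show three stages that this bound does not describe. The image first collapses to a single color, because the transport matrix approaches the product coupling. It then becomes natural. Finally, it acquires the artifacts of the exact OT solution. They explain these stages heuristically and recommend stopping early.

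This raises the question of what an early-stopped run computes. Convergence rates cannot answer it, because many different plans have the same objective value. This paper answers it through the following contributions.

- We prove an inequality comparing the BCFW iterate with every coupling. The usual curvature term cancels, and the squared norm of the comparison coupling takes its place.
- We deduce that BCFW follows the path of quadratically regularized OT, up to universal constants in the regularized objective. The regularization strength at iteration $k$ is of order $1/(\lambda mk)$. We also prove that the path starts at the product coupling.
- We determine the order of the iteration count for Lipschitz costs. At fixed accuracy, it improves the bound of [3] by a factor of order $mn$, and the sharpest form of the bound of [4] by a factor of order $m$.
- These results take the limit $\lambda\to0$. We also prove a weaker improvement, by a factor of order $\sqrt m/\log m$, that holds for polynomially small $\lambda$.

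Section 2 reviews the problem and related work. Section 3 states the main results, and Section 4 treats finite $\lambda$. Section 5 returns to color transfer. Complete proofs are in the supplementary material.

## 2 Preliminary and related work

Rows are indexed by $j,l\in[m]$ and columns by $i\in[n]$. The $i$-th column of a matrix $T$ is $T_i$. We write $\Delta_m$ for the probability simplex, $e_j$ for its vertices, $\mathbf 1$ for an all-ones vector, and $|\cdot|$ for the Euclidean norm. The smallest and largest coordinates of a vector $q$ are $\min q$ and $\max q$.

### 2.1 Optimal transport problem

Throughout, $m\ge2$, and $a\in\Delta_m$, $b\in\Delta_n$ and the cost matrix $C$ satisfy
$$C\in[0,1]^{m\times n},\qquad b_i>0,\qquad 1/A\le ma_j\le A$$
for a constant $A\ge1$. The transport polytope and the optimal cost are
$$\mathcal U(a,b)=\{Z\ge0: Z\mathbf 1=a,\ Z^\top\mathbf 1=b\},\qquad \mathrm{OT}=\min_{Z\in\mathcal U(a,b)}\langle Z,C\rangle .$$

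### 2.2 Regularized and relaxed optimal transport

**Quadratic regularization.** Define
$$\|X\|^2=m\sum_i\frac{|X_i|^2}{b_i},\qquad T^\circ=\frac1m\mathbf 1b^\top .$$
Thus $\|Z\|$ is the $L^2$ norm of the density of $Z$ with respect to $T^\circ$. For a coupling $Z$, we have $\|Z-T^\circ\|^2=\|Z\|^2-1$. The quadratically regularized problem [2, 5, 6] is
$$\Phi(\eta)=\min_{Z\in\mathcal U(a,b)}\ \langle Z,C\rangle+\eta\|Z-T^\circ\|^2. \tag{1}$$
As $\eta$ decreases from infinity to zero, its solution moves from the product coupling $ab^\top$ to an optimal plan.

**Semi-relaxation.** The problem given to the algorithm is
$$\min_{T\ge0,\ T^\top\mathbf 1=b}\ f(T):=\langle T,C\rangle+\frac1{2\lambda}|T\mathbf 1-a|^2. \tag{2}$$
Its value tends to $\mathrm{OT}$ as $\lambda\to0$. The penalty vanishes on all of $\mathcal U(a,b)$, so it expresses no preference among couplings. The path of exact solutions in $\lambda$ is computed in [7], and recent sparse solvers for relaxed problems include [8, 9]. Our subject is the path of the BCFW iterates at one value of $\lambda$.

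### 2.3 Block-coordinate Frank-Wolfe algorithm

The standard guarantee for BCFW with uniform sampling [4] is
$$\mathbb Ef(T^{(k)})-\min f\le\frac{2n}{k+2n}\,(C_f^\otimes+h_0), \tag{3}$$
where $h_0$ is the initial error and $C_f^\otimes$ is the curvature constant. The analysis in [3] uses $C_f^\otimes\le4/\lambda$. For uniform $b$, the exact value is $2/(\lambda n)$. Even with this value and $h_0=0$, (3) asks for order $1/(\lambda\epsilon)$ iterations.

Faster Frank-Wolfe rates with decay stepsizes are known under additional growth conditions [10]. They concern objective values. The iterates themselves need not converge [11]. Bach, Lacoste-Julien and Obozinski [12] identified herding with a Frank-Wolfe method. They found experimentally that it approaches the maximum entropy distribution in some models with generic moments, but not in others. For gradient flow on least squares, the relation between early stopping and quadratic regularization is well established [13]. We know of no earlier theorem of that kind for BCFW.

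## 3 Implicit regularization of BCFW for the semi-relaxed optimal transport problem

### 3.1 Algorithm description

**Algorithm 1.** Start from any feasible $T^{(0)}$ and put $\kappa_k=k+2/\min b$. For $k=0,1,\dots$:

1. Draw a column $i$ with probability $b_i$, independently of the past.
2. Find the smallest $j$ minimizing $C_{ji}+(T^{(k)}\mathbf 1-a)_j/\lambda$.
3. Replace $T_i$ by $(1-\gamma)T_i+\gamma b_ie_j$, where $\gamma=2/(b_i\kappa_k)$.

For uniform $b$, this is exactly the baseline algorithm of [3], with uniform sampling and $\gamma=2n/(k+2n)$. For other $b$, it is the importance-sampled version.

We measure time on the scale $1/(\lambda m)$ and write
$$K(\tau)=\Big\lceil\frac{2\tau}{\lambda m}\Big\rceil,\qquad T[\tau]=T^{(K(\tau))}.$$
An event holds *with high probability* (w.h.p.) if its probability tends to one as $\lambda\to0$, with all other data fixed.

### 3.2 Theoretical results

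#### 3.2.1 Convergence analysis

**Definition 1.** The pair $(a,b)$ is *nonresonant* if $\langle\ell,a\rangle\ne\langle z,b\rangle$ for all $z\in\mathbb Z^n$ and all $\ell\in\mathbb Z^m$ that are not multiples of $\mathbf 1$.

For each $b$, this holds for almost every $a\in\Delta_m$. In particular, any $a$ has arbitrarily small nonresonant perturbations.

**Theorem 1.** For every $A\ge1$ and $\tau>0$, there are $m_0$ and $c$, depending only on $A$ and $\tau$, with the following property. Let $m\ge m_0$, let $(a,b)$ be nonresonant, and put $\delta_m=c\log^2m/m$. Then $T=T[\tau]$ satisfies w.h.p.
$$\boxed{\,f(T)+\frac1{2\tau}\|T-Z\|^2\le\langle Z,C\rangle+\frac1\tau\|Z-T^\circ\|^2+\delta_m\quad\text{for all }Z\in\mathcal U(a,b).\,} \tag{4}$$
Moreover, $T\mathbf 1\to a$ in probability as $\lambda\to0$.

The constants do not depend on $n$, $b$ or $C$. For comparison, the projected gradient flow of $\langle\cdot,C\rangle$ on $\mathcal U(a,b)$, started at $X_0$, satisfies the same inequality with right-hand side $\langle Z,C\rangle+\|Z-X_0\|^2/(2\tau)$. At iteration $K(\tau)$, bound (3) is asymptotically at least $2m/\tau$, which is vacuous for large $m$.

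The proof rests on a cancellation. Measure the gradient in units of one update. Each selection raises the gradient of the selected row by one, after which it falls slowly. These jumps produce a curvature term close to $1/2$ per step. They also leave a typical row about $1/2$ above the minimum, so the linear oracle gains $1/2$ over any spread-out comparison plan. We show that the two halves cancel, and we compute the remainder to precision $o(1/m)$.

#### 3.2.2 Regularization path

**Corollary 2.** In the setting of Theorem 1, the following hold w.h.p.

(i) With $\eta=1/(4\tau)$,
$$\langle T,C\rangle+\eta\|T-T^\circ\|^2-\mathrm{OT}\le6\,(\Phi(\eta)-\mathrm{OT})+\delta_m .$$

(ii) Every $Z\in\mathcal U(a,b)$ with $\langle Z,C\rangle\le\langle T,C\rangle$ satisfies
$$\|T-T^\circ\|\le(1+\sqrt2)\,\|Z-T^\circ\|+\sqrt{2\tau\delta_m}.$$

One run therefore gives constant-factor solutions of (1) at any fixed finite set of regularization strengths. The regularization also acts on individual entries.

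**Theorem 3.** In the setting of Theorem 1, w.h.p. for all $i,i',j$,
$$\Big|\frac{mT_{ji}}{b_i}-\frac{mT_{ji'}}{b_{i'}}\Big|\le\frac43\tau\,|C_i-C_{i'}|_\infty+\delta_m,\qquad \Big|\frac{mT_{ji}}{b_i}-ma_j\Big|\le\frac43\tau+\delta_m .$$

Thus the density of the plan is Lipschitz in the cost column, up to $\delta_m$. For small $\tau$, the plan is entrywise close to $ab^\top$, whatever the initial point.

#### 3.2.3 Computational complexity analysis

**Corollary 4.** Fix $d$, $A$ and $\tau\ge1$. Let $(a,b)$ be nonresonant and let $m$ be sufficiently large in terms of $d,A,\tau$.

(i) Suppose there are points $x_j\in[0,1]^d$ with $|C_{ji}-C_{li}|\le|x_j-x_l|_\infty$ for all $i,j,l$. Then w.h.p.
$$f(T[\tau])-\mathrm{OT}\le(2+2^dA)\,\tau^{-1/(d+1)}.$$

(ii) Let $m=n=g^d$, let the $x_j$ form the grid $\{1/g,\dots,1\}^d$, and let $C_{ji}=|x_j-x_i|_\infty$. Let $b$ be uniform and $|a-b|_1\le1/m$. Then w.h.p.
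$$f(T[\tau])-\mathrm{OT}\ge c_d\,\tau^{-1/(d+1)},$$
where $c_d>0$ depends only on $d$.

In this regime, accuracy $\epsilon$ is reached after order $1/(\lambda m\epsilon^{d+1})$ iterations, and the order is tight. The count decreases as the number of sources grows. This is a statement about BCFW: solvers for the unrelaxed linear program have no dependence on $\lambda$.

## 4 A bound for a finite relaxation parameter

Theorem 1 uses equidistribution on an $(m-1)$-dimensional torus and does not say how small $\lambda$ must be. Equidistribution of pairs of coordinates already gives part of the cancellation, and it can be quantified.

**Theorem 5.** Let $b$ be uniform, $\tau\ge1$ and $0<\lambda\le1$. Suppose
$$\nu:=\min_{1\le h\le m,\ j\ne l}\operatorname{dist}\big(hn(a_j-a_l),\mathbb Z\big)>0,$$
where $h$ ranges over integers. There is an absolute constant $c$ such that, for every $Z\in\mathcal U(a,b)$,
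$$\mathbb Ef(T[\tau])\le\langle Z,C\rangle+c\,\frac{\sqrt m\,\log m}{\tau}\,\|Z\|+\Big(\frac{Amn\tau}{\nu}\Big)^{c}\lambda^{1/3}.$$

If $a$ is random and each $a_j-a_l$ has density at most $D$, a union bound gives $\nu\ge1/(6Dm^4)$ with probability at least $1-1/m$. For polynomially small $\lambda$, the term $m/\tau$ from (3) is then replaced by $\sqrt m\log m\,\|Z\|/\tau$.

## 5 Discussion of the color transfer problem

Color transfer replaces source color $j$ by $\hat x_j=\sum_iT_{ji}y_i/\sum_iT_{ji}$, where the $y_i$ are the reference colors. With $\bar y=\sum_ib_iy_i$, we have
$$\hat x_j-\bar y=\frac{\sum_i(T_{ji}-a_jb_i)(y_i-\bar y)}{(T\mathbf 1)_j}.$$
Theorem 3 therefore gives, w.h.p.,
$$|\hat x_j-\bar y|\le2A\Big(\frac43\tau+\delta_m\Big)\max_i|y_i-\bar y|.$$
For small $\tau$, the whole image takes the mean reference color. For intermediate $\tau$, the plan is an approximate regularized plan by Corollary 2. As $\tau$ grows, its cost approaches the unregularized optimum by Corollary 4. These correspond to the three stages reported in [3].

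The theorems do not cover those experiments literally. The real-image experiments use uniform sampling with nonuniform $b$, rational histograms, and fixed moderate $m$. We report no new experiments.

## 6 Conclusion

With a decay stepsize and a small relaxation parameter, BCFW regularizes the transport plan quadratically, and the stopping time sets the strength. The same mechanism makes it faster than its curvature bound suggests. Three questions remain open: whether (4) holds for polynomially small $\lambda$, whether it holds for resonant histograms, and whether it holds uniformly when $\tau$ grows polynomially with $m$.

# Supplementary

Section A reduces the algorithm to a Markov chain with frozen parameters. Section B proves the main estimate for that chain. Sections C and D prove Theorems 3 and 1. Section E proves the corollaries, and Section F proves Theorem 5.

## A Rescaled dynamics and averaging

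Write $p_i=T_i/b_i$, with entries $p_{ij}$, and let $P_k=(p_1,\dots,p_n)$ at iteration $k$. Put
$$\theta_k=\frac{\lambda\kappa_k}2,\qquad q_k=\frac{\kappa_k}2\,(T^{(k)}\mathbf 1-a)\ \in\ H:=\{q\in\mathbb R^m:\langle q,\mathbf 1\rangle=0\}.$$
For given $(\theta,q)$, let $g_i=\theta C_i+q$, and let $J_i$ be its smallest minimizing index. This is the row that the oracle returns for column $i$. Define the margin
$$G_{ij}=g_{ij}-\min_{l\ne j}g_{il}.$$
Its positive part is $G_{ij}^+=g_{ij}-\min g_i$. With $d_i=e_{J_i}-p_i$, an iteration that draws column $I$ performs
$$p_I\leftarrow p_I+\frac{2d_I}{b_I\kappa_k},\qquad q_{k+1}=\Big(1+\frac1{\kappa_k}\Big)(q_k+d_I). \tag{A.1}$$

We write $\mathbb E_k$ for expectation given the first $k$ draws, and $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$. We omit the index $k$ when it is clear. In Sections A, C and D, constants in $\mathcal O(\cdot)$ may depend on the instance and on $\tau$, but not on $\lambda\le1$ or $k\le K(\tau)$. In this range $\theta_k$ is bounded.

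**Lemma A.1.** $\mathbb E|q_k|^2=\mathcal O(1)$.

*Proof.* We use a drift argument as in [14]. Put $\alpha=\min a/\sqrt m$. For $q\in H$, we have $\langle a,q\rangle-\min q\ge\alpha|q|$. Also, $q_{J_i}\le\min q+\theta$ and $\sum_ib_ip_i=a+2q/\kappa$. Hence
$$\mathbb E_k|q_{k+1}|^2\le\Big(1+\frac1\kappa\Big)^2\Big[\Big(1-\frac4\kappa\Big)|q|^2-2\alpha|q|+2\theta+2\Big]\le|q|^2-2\alpha|q|+B,$$
where $B=5(1+\sup\theta)$. It follows that $\mathbb E_k|q_{k+1}|\le|q_k|-\alpha/2$ whenever $|q_k|\ge B/\alpha$.

We always have $|q_{k+1}-q_k|\le3$. With $\eta=\alpha/36$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\mathbb Ee^{\eta|q_{k+1}|}\le(1-\eta\alpha/4)\,\mathbb Ee^{\eta|q_k|}+e^{\eta(B/\alpha+3)}. \tag{A.2}$$
Since $|q_0|\le\kappa_0$, this bounds an exponential moment uniformly. ∎

For fixed $(\theta,P)$, the *frozen chain* on $H$ is
$$q\longmapsto q+e_{J_I}-p_I,\qquad I\sim b .$$
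Let $\Lambda=H\cap\mathbb Z^m$. Call a probability measure $\mu$ *regular* for $(\theta,P)$ if it is stationary for this chain and its image on the torus $H/\Lambda$ is uniform.

Under a regular law, each $q_j-q_l$ with $j\ne l$ is uniform modulo one. Ties between coordinates of $g_i$ therefore have probability zero, and a union bound gives
$$\mu(0\le G_{ij}\le x)\le mx. \tag{A.3}$$

The next lemma uses the occupation-measure method of Kurtz [15].

**Lemma A.2.** Let $(a,b)$ be nonresonant and $0<t\le\tau$. Let $\mathcal P$ be a closed set such that $P_{K(t')}\in\mathcal P$ w.h.p. for each fixed $t'\in(0,t]$. Let $h(\theta,q)$ be measurable, bounded above for bounded $\theta$, and continuous away from ties. Suppose that $\bar h$ is continuous and
$$\int h(\theta,q)\,d\mu(q)\le\bar h(\theta)$$
whenever $0\le\theta\le t/m$, $P\in\mathcal P$, and $\mu$ is regular for $(\theta,P)$. Then, for every $\varepsilon>0$, w.h.p.
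$$\frac1{K(t)}\sum_{k<K(t)}h(\theta_k,q_k)\le\frac mt\int_0^{t/m}\bar h(\theta)\,d\theta+\varepsilon .$$

*Proof.* Put $K=K(t)$. Suppose that the failure event has probability bounded away from zero along a sequence $\lambda\to0$. Let $\Gamma_\lambda$ be the law of $(\theta_k,P_k,q_k)$ conditioned on failure, where $k$ is independent and uniform on $\{0,\dots,K-1\}$.

By Lemma A.1, a subsequence converges weakly to a law $\Gamma$. Under $\Gamma$, $\theta$ is uniform on $[0,t/m]$, and $\sum_ib_ip_i=a$ almost surely. By dominated convergence in $t'$, the expected fraction of iterations with $P_k\notin\mathcal P$ tends to zero. Thus $P\in\mathcal P$ almost surely.

For a bounded Lipschitz function $u(\theta,P,q)$, put
$$\mathcal Ku(\theta,P,q)=\sum_ib_i\,u(\theta,P,q+e_{J_i}-p_i).$$
By (A.1), the conditional mean increment of $u$ along the algorithm is $\mathcal Ku-u+\mathcal O((1+|q_k|)/\kappa_k)$. The increments telescope, and their martingale part has variance $\mathcal O(K)$. So the time average of $\mathcal Ku-u$ tends to zero in $L^1$. This remains true after conditioning on failure, and hence
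$$\int(\mathcal Ku-u)\,d\Gamma_\lambda\to0. \tag{A.4}$$

The nontrivial characters of $H/\Lambda$ are $\mathrm e(\langle\ell,q\rangle)$ with $\ell\in\mathbb Z^m\setminus\mathbb Z\mathbf 1$. Take $u=u_0(\theta,P)\,\mathrm e(\langle\ell,q\rangle)$. Then
$$\mathcal Ku=\xi_\ell(P)\,u,\qquad \xi_\ell(P)=\sum_ib_i\,\mathrm e(-\langle\ell,p_i\rangle),$$
and this function is continuous. Since $u_0$ is arbitrary, (A.4) gives
$$(\xi_\ell(P)-1)\;\mathbb E_\Gamma[\mathrm e(\langle\ell,q\rangle)\mid\theta,P]=0 .$$
If $\xi_\ell(P)=1$, then every $z_i=\langle\ell,p_i\rangle$ is an integer and $\langle\ell,a\rangle=\langle z,b\rangle$. Nonresonance excludes this. Thus, given $(\theta,P)$, the class of $q$ is uniform on the torus.

In particular, $\Gamma$ gives no mass to ties, so (A.4) passes to the limit for every $u$. Taking products $u_0(\theta,P)u_1(q)$ from a countable determining family shows that almost every conditional law of $q$ is stationary, and therefore regular. The portmanteau theorem now gives
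$$\limsup\int h\,d\Gamma_\lambda\le\int h\,d\Gamma\le\frac mt\int_0^{t/m}\bar h(\theta)\,d\theta .$$
This contradicts the definition of failure. ∎

## B The margin in the frozen chain

Let $\varphi(x)=x$ for $x\ge0$ and $\varphi(x)=1$ for $x<0$. Away from ties,
$$\varphi(G_{ij})=G_{ij}^++\mathbb 1\{J_i=j\}.$$

**Proposition B.1.** Fix $\tau>0$ and $0<\sigma\le1\le M$. There are $m_1$ and $c_1>0$, depending only on these numbers, with the following property. Let $m\ge m_1$, $0\le\theta\le\tau/m$, and $\sigma\le mp_{ij}\le M$ for all $i,j$. Put $\delta'=c_1\log^2m/m$. Then every regular law $\mu$ satisfies, for all $i,j$,
$$\mu(0\le G_{ij}\le x)\le x+\frac{\delta'}m\qquad(0\le x\le1/2), \tag{B.1}$$
$$\int\varphi(G_{ij})\,d\mu\ge\frac12+\frac1{2m}-\frac{\delta'}m . \tag{B.2}$$

Reducing a greedy rounding error modulo a lattice is familiar from error diffusion and sigma-delta quantization [16, 17]. Step 4 below adapts the device of deleting one item from the analysis of RANKING in [18].

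*Proof.* Put $\rho=\sigma/m$ and $L=\lceil\log^2m\rceil$. Call an event *negligible* if its probability is at most $c'e^{-c''L}$, with positive constants depending only on $\tau,\sigma,M$. We take $m$ large throughout.

Let $(q_t,I_t)_{t\in\mathbb Z}$ be the stationary frozen chain with marginal $\mu$. The class of $q_0$ modulo $\Lambda$ is uniform and independent of the entire sequence $(I_t)$. Indeed, the class of $q_{-s}$ is uniform and independent of $(I_t)_{t\ge-s}$, and the class of $q_0$ is a translate of it determined by those draws. In all probability estimates we condition on $(I_t)$.

If $x,w\in H$ are distinct and congruent modulo $\Lambda$, some coordinate has $x_l\le w_l-1$. Therefore
$$\min x\le\max w-1. \tag{B.3}$$

The polytope $\{x\in H:\max x-\min x\le1\}$ is a fundamental domain for $\Lambda$. It contains a shortest vector of each class, and no two of its interior points are congruent. Hence the representative $\bar q$ of $q_0$ is uniform in it. Splitting the polytope according to the smallest coordinate gives
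$$\bar q=v\mathbf 1+U,\qquad v=\min\bar q .$$
Here $U_{j_0}=0$ for a uniformly random index $j_0$, and the other $U_l$ are independent and uniform on $(0,1)$.

Let $(q'_t)_{t\ge0}$ be the chain started at $\bar q$ and driven by the same draws. We show that it meets $q_t$ by time $L$ outside a negligible event, and then compute with $q'_L$. Every trajectory satisfies
$$\max q_{t+1}\le\max\{\max q_t,\ \min q_t+1+\theta\}-\rho. \tag{B.4}$$

**Step 1: the initial maximum.** Outside a negligible event,
$$\max q_0\le v+1+\theta+L\rho/4. \tag{B.5}$$

To see this, iterate (B.4) from time $-s$. By stationarity, $\max q_{-s}-s\rho\to-\infty$ in probability. Therefore, almost surely,
$$\max q_0\le\sup_{s\ge1}\,(\min q_{-s}+1+\theta-s\rho).$$

Fix $s$, and put $z=\rho(s+L/4)$ and $S=\sum_{t=-s}^{-1}p_{I_t}$. We have $q_{-s}=\bar q+S-N$ for an integer vector $N$ with coordinate sum $s$. Thus $\min q_{-s}\ge v+z$ implies
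$$s\le\sum_l\lfloor U_l+S_l-z\rfloor .$$
Given $j_0$, the summands are independent, and each takes at most two adjacent values. The sum has mean at most $s-mz$ and variance at most $\sum_l|S_l-z|\le s+mz$. Bernstein's inequality bounds the probability by $\exp(-\sigma^2(s+L/4)/5)$. Summing over $s$ proves (B.5).

**Step 2: a gap forces the chains to meet.** For $0\le t\le L$, put
$$S(t)=\sum_{0\le s<t}p_{I_s},\qquad x(t)=U-S(t).$$
Let $R_t$ be the $(t+1)$-st smallest coordinate of $x(t)$, and set
$$Y_t=R_t+\rho t,\qquad Y_t^*=\max\{L\rho/4,Y_0,\dots,Y_t\}.$$
Obtain $w_t$ from $v\mathbf 1+x(t)$ by adding one to its $t$ smallest coordinates. Then $w_t\in H$, and it is congruent to both $q_t$ and $q_t'$. Moreover,
$$\min w_t\le v+R_t,\qquad \max w_t-1\le v+\max\{R_t,-\rho t\}.$$
By (B.3), $\min q_t\le v+Y_t^*-\rho t$. Induction using (B.4) and (B.5) gives
$$\max q_s\le v+1+\theta+Y^*_{s-1}-\rho s\qquad(1\le s\le L). \tag{B.6}$$
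The same bound holds for $q'_s$.

Let $\mathcal E$ be the event that at least $L+2$ of the $U_l$ are at most $4L/m$. Its complement is negligible by a Chernoff bound. On $\mathcal E$, we have $R_s\le4L/m$. Since $x_l(s)\ge-LM/m$, every coordinate of $w_s$ is then at least $v+R_s$.

Call $s\in\{1,\dots,L\}$ a *jump* if $Y_s>Y_{s-1}^*+\tau/m$. At a jump, (B.6) gives
$$\max q_s<v+R_s+1\le\min w_s+1.$$
The vector $q_s-w_s$ is integral, so it is coordinatewise nonpositive. Its coordinates sum to zero, and hence $q_s=w_s$. Likewise $q'_s=w_s$. The two chains agree from then on.

**Step 3: a jump occurs outside a negligible event.** If $Y_L\le L\rho/2$, at least $L$ indices $l\ne j_0$ satisfy $U_l\le S_l(L)-L\rho/2$. The number of such indices is a sum of independent indicators with mean at most $L-\sigma L/2$. So this event is negligible.

Now reveal $U$ gradually. At time $t$, reveal the indices with $x_l(t)\le R_t$ and their values $U_l$. Given everything revealed through time $t$, the unrevealed $U_l$ are independent and uniform on $(X_l(t),1)$, where
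$$X_l(t)=\max_{0\le s\le t}\,(R_s+S_l(s)).$$

Call $t<L$ a *trial* if $Y_t=Y_t^*$ and $R_t\le4L/m$. This is determined by the revealed data. The quantity $S_l(s)-\rho s$ is nondecreasing in $s$, so at a trial
$$X_l(t)=R_t+S_l(t)\le1/2.$$
Every revealed index has $U_l\le X_l(t)$, so exactly $t+1$ indices have been revealed. With conditional probability at least
$$\big(1-2(\tau+M)/m\big)^m\ge e^{-4(\tau+M)},$$
all unrevealed indices satisfy $x_l(t)>R_t+(\tau+M)/m$. In that case $R_{t+1}>R_t+\tau/m$, so $t+1$ is a jump.

Suppose that $\mathcal E$ holds, $Y_L>L\rho/2$, and there is no jump. Then $Y^*$ rises by more than $L\rho/4$ in steps of at most $\tau/m$. Each time at which it rises, except possibly $L$, is a trial. So at least $\sigma L/(4\tau)-1$ trials occur, and all fail. This has probability at most
$$\big(1-e^{-4(\tau+M)}\big)^{\sigma L/(4\tau)-1},$$
which is negligible. Together, Steps 1–3 show that $q_L=q'_L$ outside a negligible event.

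**Step 4: the margin at $q'_L$.** Fix $i,j$ and let $G$ be the margin $G_{ij}$ at $q'_L$. Adding a multiple of $\mathbf 1$ changes neither selections nor margins, so we may start $q'$ at $U$. Condition also on $j_0$ and $(U_l)_{l\ne j}$.

Run an auxiliary chain $\tilde q$ on the rows $l\ne j$, with the same initial values and draws, but with row $j$ forbidden. Then
$$q'_{t,l}\le\tilde q_{t,l}\qquad(l\ne j).$$
This follows by induction. The differences are integers, and if $q'$ selects a row $l\ne j$ at which equality holds, then $\tilde q$ selects it too.

Define
$$\zeta=\min_{l\ne j}(\theta C_{li}+\tilde q_{L,l})-\theta C_{ji}+S_j(L).$$
This does not depend on $U_j$. Outside a negligible set of conditionings, at least $L+1$ of the values $U_l$, $l\ne j$, are at most $4L/m$. One of these rows is never selected by $\tilde q$. Hence
$$\zeta\le\zeta_0:=(4L+ML+\tau)/m<1/2 .$$

The chains $q'$ and $\tilde q$ agree on the other rows until $j$ is first selected. There is therefore a threshold $X\in[0,1]$, independent of $U_j$, such that $j$ is selected in the first $L$ steps if $U_j<X$, and is not selected if $U_j>X$. Furthermore,
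$$G=U_j-\zeta\ \text{ if $j$ is not selected},\qquad G\ge U_j+1-\zeta>\tfrac12\ \text{ if it is}. \tag{B.7}$$

Suppose $j_0\ne j$, so that $U_j$ is uniform. By (B.7), the conditional probability of $0\le G\le x$ is at most $x$ for $x\le1/2$. With $r=(\zeta-X)^+$, the conditional mean of $\varphi(G)$ is at least
$$\int_X^{X+1}\varphi(u-\zeta)\,du\ \ge\ r+\frac{(1-r)^2}2\ \ge\ \frac12 .$$

Suppose instead $j_0=j$, which has probability $1/m$. At a jump $s$, we have $x_j(s)\le-\rho s<R_s$. So $j$ is among the coordinates raised in $w_s$, and by Step 2 it has been selected. Thus $G\ge1-\zeta_0$ outside a negligible event.

Combining the two cases gives, up to negligible errors,
$$\mathbb P(0\le G\le x)\le x,\qquad \mathbb E\varphi(G)\ge\frac12\Big(1-\frac1m\Big)+\frac{1-\zeta_0}m .$$
Finally, $\varphi$ is nonnegative, $\varphi(G)\le L+2$, and $q_L$ has law $\mu$. Replacing $q'_L$ by $q_L$ therefore costs at most $(L+2)c'e^{-c''L}\le m^{-2}$. This proves (B.1) and (B.2). ∎

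## C Proof of Theorem 3

Proposition B.1 needs entrywise bounds on $P$. We obtain these bounds together with Theorem 3, by induction on time.

**Lemma C.1.** Let $t$ and $\mathcal P$ be as in Lemma A.2, with $m\ge4\tau$. Suppose that, for some $\beta,\delta'>0$, all regular laws considered there satisfy
$$\mu(0\le G_{ij}\le x)\le\beta x+\delta'/m\qquad(0\le x\le1/2)$$
for all $i,j$. Then w.h.p., at iteration $K(t)$,
$$m|p_{ij}-p_{i'j}|\le\tfrac43\beta t\,|C_i-C_{i'}|_\infty+2\delta',\qquad m|p_{ij}-a_j|\le\tfrac43\beta t+3\delta'. \tag{C.1}$$

*Proof.* Put $y_k=p_{ij}-p_{i'j}$ and $\chi_k=\mathbb 1\{J_i=j\}-\mathbb 1\{J_{i'}=j\}$. By (A.1),
$$\mathbb E_k[\kappa(\kappa-1)y_{k+1}]=(\kappa-1)(\kappa-2)y_k+2(\kappa-1)\chi_k .$$
The martingale increments are $\mathcal O(\kappa)$. Summing and dividing by $K^2$, where $K=K(t)$, gives
$$y_K=\frac1K\sum_{k<K}\frac{2m\theta_k}t\,\chi_k+o(1)$$
in probability.

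Put $\omega=|C_i-C_{i'}|_\infty$. Since $|G_{ij}-G_{i'j}|\le2\theta\omega$, the event $\chi=1$ implies $0\le G_{i'j}\le2\theta\omega$. Apply Lemma A.2 with
$$\bar h(\theta)=\frac{2m\theta}t\Big(2\beta\theta\omega+\frac{\delta'}m\Big).$$
Its average over $[0,t/m]$ is $(\frac43\beta t\omega+\delta')/m$. Exchanging $i$ and $i'$ completes the first bound. The second follows by averaging over $i'\sim b$, since $\sum_{i'}b_{i'}p_{i'}\to a$ in probability by Lemma A.1. ∎

We also need a bound on how fast columns change. For $0<t'<t''\le\tau$, column $p_i$ at iteration $K(t'')$ is a convex combination of its value at $K(t')$ and another point of $\Delta_m$. The weight of the old value is
$$\prod_{K(t')\le k<K(t'')}\Big(1-\frac{2\,\mathbb 1\{I_k=i\}}{b_i\kappa_k}\Big)\longrightarrow\Big(\frac{t'}{t''}\Big)^2\quad\text{in probability}. \tag{C.2}$$
Indeed, the subtracted terms tend uniformly to zero. Their sum has mean tending to $2\log(t''/t')$ and variance tending to zero.

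Now set
$$t_0=\min\Big\{\tau,\frac3{16A}\Big\},\qquad\sigma=\frac{(t_0/\tau)^2}{4A},\qquad M=A+2\tau+2 .$$
Take $\delta'$ from Proposition B.1, and take $m$ large enough that $3\delta'\le1/(4A)$. Let
$$\mathcal P_0=\{P:\sigma\le mp_{ij}\le M\text{ for all }i,j\}.$$
We claim that
$$P_{K(t)}\in\mathcal P_0\ \text{ w.h.p., for each fixed }t\in(0,\tau]. \tag{C.3}$$

For $t\le t_0/m$, apply Lemma C.1 with no restriction on $P$ and with $\beta=m$, as (A.3) permits. This gives $m|p_{ij}-a_j|\le1/(2A)$, so (C.3) holds on $(0,t_0/m]$.

Suppose that it holds on $(0,t]$. By (B.1), the bounds (C.1) then hold with $\beta=1$ at every fixed time in that interval. Let $t<t''\le\min\{\tau,te^{1/(4m)}\}$. Applying (C.2) from $t$ to $t''$ gives, w.h.p. at time $t''$,
$$mp_{ij}\le A+\tfrac43\tau+\tfrac14+m\big(1-e^{-1/(2m)}\big)+o(1)<M .$$
At time $t'=\min\{t,t_0\}$, (C.1) gives $mp_{ij}\ge1/(2A)$. Applying (C.2) from $t'$ to $t''$ gives
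$$mp_{ij}\ge\frac{e^{-1/2}(t_0/\tau)^2}{2A}-o(1)>\sigma .$$
Since $m$ is fixed as $\lambda\to0$, finitely many such extensions prove (C.3).

Lemma C.1 with $t=\tau$ and $\beta=1$ now proves Theorem 3, for any $\delta_m\ge3\delta'$. ∎

## D Proof of Theorem 1

Fix $Z\in\mathcal U(a,b)$ and put $z_i=Z_i/b_i$. Define
$$F_k=\lambda\big(f(T^{(k)})-\langle Z,C\rangle\big),\qquad D_k=\sum_ib_i|p_i-z_i|^2=\frac{\|T^{(k)}-Z\|^2}m,$$
$$V_k=\frac{(\kappa-1)(\kappa-2)}4F_k+\frac{\kappa-1}4D_k .$$
Both $F$ and $D$ are quadratic in $T$, so their increments are exact:
$$F_{k+1}-F_k=\frac4{\kappa^2}\Big(\langle g_I,d_I\rangle+\frac{|d_I|^2}2\Big),\qquad D_{k+1}-D_k=\frac4\kappa\langle p_I-z_I,d_I\rangle+\frac{4|d_I|^2}{b_I\kappa^2}.$$
Therefore
$$V_{k+1}-V_k=\Big(1-\frac1\kappa\Big)\Big(\frac\kappa2F_k+\langle g_I,d_I\rangle+\frac{|d_I|^2}2\Big)+\frac{D_k}4+\langle p_I-z_I,d_I\rangle+\frac{|d_I|^2}{b_I\kappa}. \tag{D.1}$$

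Write $d_i=(e_{J_i}-z_i)+(z_i-p_i)$. Since $Z\mathbf 1=a$,
$$\begin{aligned}\sum_ib_i\langle g_i,d_i\rangle&=-\sum_{i,j}Z_{ji}G_{ij}^+-\theta\langle T-Z,C\rangle-\frac{2|q|^2}\kappa\\&\le-\sum_{i,j}Z_{ji}G_{ij}^+-\frac\kappa2F_k .\end{aligned}$$
The standard analysis discards the sum of margins. We keep it, and combine it with the identity
$$\frac{|d_i|^2}2+\langle p_i-z_i,d_i\rangle=\frac12-z_{iJ_i}+\frac{|z_i|^2}2-\frac{|p_i-z_i|^2}2 .$$

Define
$$\psi_{ij}(\theta,q)=\frac12+\frac1{2m}-\mathbb 1\{J_i=j\}-G_{ij}^+ .$$
Using $\sum_ib_i|z_i|^2=(1+\|Z-T^\circ\|^2)/m$, we obtain
$$\mathbb E_kV_{k+1}-V_k\le\sum_{i,j}Z_{ji}\psi_{ij}(\theta_k,q_k)+\frac{\|Z-T^\circ\|^2}{2m}-\frac{D_k}4+\frac{2|q_k|+\theta_k+2n}{\kappa_k}. \tag{D.2}$$

Let $K=K(\tau)$. By (C.3), (B.2) and Lemma A.2, w.h.p. every pair $(i,j)$ satisfies
$$\frac1K\sum_{k<K}\psi_{ij}(\theta_k,q_k)\le\frac{2\delta'}m .$$
By (D.1), the martingale increments of $V$ are $\mathcal O(1+|q_k|)$. Lemma A.1 shows that their sum is $o(K)$ in probability. The same holds for the sum of the last terms in (D.2). Since the entries of $Z$ sum to one, w.h.p.
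$$\frac{V_K}K\le\frac{\|Z-T^\circ\|^2}{2m}+\frac{2\delta'}m+o(1).$$

Lemma A.1 also gives $T\mathbf 1\to a$ and $f(T)-\langle T,C\rangle=2|q_K|^2/(\lambda\kappa_K^2)\to0$ in probability. Since $\lambda K\to2\tau/m$,
$$\frac{V_K}K=\frac\tau{2m}\big(f(T)-\langle Z,C\rangle\big)+\frac{\|T-Z\|^2}{4m}+o(1)$$
in probability. Multiplying by $2m/\tau$ proves (4) for this $Z$, with error $5\delta'/\tau$.

The terms of (4) that involve $Z$ are Lipschitz in $Z$, uniformly in $T$ and $\lambda$. Applying the result to a fixed finite net of $\mathcal U(a,b)$ proves it simultaneously for all $Z$, with error $6\delta'/\tau$. We take $\delta_m=\max\{3,6/\tau\}\,\delta'$. ∎

## E Proofs of Corollaries 2 and 4

*Proof of Corollary 2.* We have $f(T)\ge\langle T,C\rangle$ and
$$\|T-Z\|^2\ge\tfrac12\|T-T^\circ\|^2-\|Z-T^\circ\|^2.$$
Substituting into (4) and minimizing over $Z$ gives
$$\langle T,C\rangle+\eta\|T-T^\circ\|^2\le\Phi(6\eta)+\delta_m .$$
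The function $\Phi$ is concave and $\Phi(0)=\mathrm{OT}$. Hence $\Phi(6\eta)-\mathrm{OT}\le6(\Phi(\eta)-\mathrm{OT})$, which proves (i).

For $Z$ as in (ii), inequality (4) gives $\|T-Z\|^2\le2\|Z-T^\circ\|^2+2\tau\delta_m$. The triangle inequality proves (ii). ∎

*Proof of Corollary 4.* We use a one-sided form of the block approximation of [19]. Divide $[0,1]^d$ into $N^d$ cells of side $1/N$, where $N=\lceil\tau^{1/(d+1)}\rceil$. Let $T^*$ be an optimal coupling. For each row $j$ in a cell $Q$, put
$$Z_{ji}=\frac{a_j}{a(Q)}\sum_{l\in Q}T^*_{li},\qquad a(Q)=\sum_{l\in Q}a_l .$$
Then $Z\in\mathcal U(a,b)$ and $\langle Z,C\rangle\le\mathrm{OT}+1/N$. Since $\sum_{l\in Q}T^*_{li}\le b_i$, summing over nonempty cells gives
$$\|Z\|^2\le\sum_Q\frac{m\sum_{j\in Q}a_j^2}{a(Q)}\le AN^d.$$
Part (i) follows from (4) once $\delta_m\le\tau^{-1/(d+1)}$.

In (ii), we may take $A=2$, and $\mathrm{OT}\le1/m$. Since $f\ge0$, (4) gives
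$$\|T-Z\|^2\le2\tau(1/m+1/N+\delta_m)+4N^d.$$
For large $m$, it follows that $\|T\|^2\le c_d'\tau^{d/(d+1)}$.

For $h\ge1/g$, at most $(3h)^dm$ grid points lie within distance $h$ of a given one. By the Cauchy–Schwarz inequality,
$$\sum_{(j,i):\,C_{ji}\le h}T_{ji}\le\|T\|\,(3h)^{d/2}.$$
Choose $h=c_d''\tau^{-1/(d+1)}$, with $c_d''$ small enough that the right-hand side is at most $1/2$. Then $f(T)\ge h/2$. For large $m$, we have $h\ge1/g$ and $\mathrm{OT}\le h/4$, which proves (ii). ∎

## F Proof of Theorem 5

In this section, $c$ denotes an absolute constant and $\Pi$ denotes a quantity bounded by an absolute power of $Amn\tau/\nu$. Both may change between occurrences. Put $K=K(\tau)$. Inequalities (A.2) and (D.2) require neither nonresonance nor large $m$. By (A.2) and Jensen's inequality, $\mathbb E|q_k|\le\Pi$.

Fix $i$, distinct $j,l$, and $1\le h\le m$. Define
$$w_k=\mathrm e\big(h(g_{ij}-g_{il})\big),\qquad\xi(P)=\frac1n\sum_{i'}\mathrm e\big(-h(p_{i'j}-p_{i'l})\big).$$
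By (A.1) and $\lambda=2\theta_k/\kappa_k$,
$$|\mathbb E_kw_{k+1}-\xi(P_k)w_k|\le\Pi\,(1+|q_k|)/\kappa_k .$$

Put $r=T\mathbf 1$. The inequality $1-\cos2\pi x\ge8\operatorname{dist}(x,\mathbb Z)^2$ and the Cauchy–Schwarz inequality give
$$|1-\xi(P)|\ge\frac8{n^2}\operatorname{dist}\big(hn(r_j-r_l),\mathbb Z\big)^2 .$$
This is at least $2\nu^2/n^2$ unless $|r-a|>\nu/(4mn)$. By Markov's inequality, the exception has probability at most $\Pi/\kappa_k$.

The function
$$u(P)=\frac{\overline{\xi(P)}-1}{\max\{|\xi(P)-1|,\ 2\nu^2/n^2\}^2}$$
is bounded by $\Pi$ and is $\Pi$-Lipschitz. The product $u(\xi-1)$ lies in $[0,1]$ and equals one outside the exception. Hence
$$\big|\mathbb E[u(P_{k+1})w_{k+1}-u(P_k)w_k]-\mathbb Ew_k\big|\le\Pi/\kappa_k .$$
Telescoping gives
$$\Big|\frac1K\sum_{k<K}\mathbb Ew_k\Big|\le\Pi\,\frac{1+\log K}K\le\Pi\lambda^{2/3}. \tag{F.1}$$

We use the Erdős–Turán inequality [20]. For a probability measure $\omega$ on $\mathbb R/\mathbb Z$, it states that the mass of every arc differs from its length by at most
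$$c\Big(\frac1m+\sum_{h=1}^m\frac{|\hat\omega(h)|}h\Big).$$
Apply it to the measure with mass $z_{ij}$ at $G_{ij}^+$ modulo one. Integrating over the arcs $[0,x]$ shows that the mean fractional part is at least $1/2$ minus this bound. Since $G^+_{ij}$ is at least its fractional part,
$$\sum_jz_{ij}\psi_{ij}\le c\Big(\frac1m+\sum_{h=1}^m\frac1h\Big|\sum_jz_{ij}\,\mathrm e(hg_{ij})\Big|\Big).$$

By (F.1), the time-averaged second moment of each inner sum is at most $|z_i|^2+\Pi\lambda^{2/3}$. Also, $1/m\le|z_i|^2\le|z_i|$ and $\sum_ib_i|z_i|\le\|Z\|/\sqrt m$. Taking expectations in (D.2) and summing therefore gives
$$\frac{\mathbb EV_K}K\le c\,\frac{\log m}{\sqrt m}\,\|Z\|+\Pi\lambda^{1/3}.$$

If $\mathbb Ef(T[\tau])\le\langle Z,C\rangle$, there is nothing to prove. Otherwise, $\kappa_K-2\ge K$ and $D_K\ge0$ imply
$$\frac{\mathbb EV_K}K\ge\frac\tau{2m}\big(\mathbb Ef(T[\tau])-\langle Z,C\rangle\big).$$
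The last two inequalities prove the theorem. ∎
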